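# A short proof that nested decomposition of bounded convex stochastic programs terminates under a subproblem Slater condition

Claude

*Autonomous unpublished manuscript*

Birge and Rosa introduced a nested decomposition algorithm for bounded convex stochastic programs with incomplete recourse on a finite scenario tree. Their main theorem states that it stops for all positive optimality and feasibility tolerances. We derive this from one elementary lemma, which treats both kinds of cuts together and needs no bound on multipliers. Like the original proof, ours uses Slater's condition for the node subproblems, but only the nonlinear constraints need hold strictly. An example shows that an interior point for each scenario is not, by itself, enough for termination.

**Keywords:** Cutting planes, decomposition, finite termination, incomplete recourse, stochastic programming.

## 1 Introduction

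Convergence proofs for nonlinear decomposition methods usually begin by bounding the slopes of the cuts. In a multistage problem, this bound must be carried back from period to period. When recourse is incomplete, it may not exist at all. In this paper, we show that it is unnecessary for the finite termination theorem of Birge and Rosa [2, theorem 1].

The idea is as follows. In an infinite run, some cuts would have to rise by a fixed amount between a limit point and trial points arbitrarily close to it. Continued along the same lines, these cuts would exceed the function they support. Slater's condition ensures that the continuation is feasible.

One hypothesis needs care. The assumptions listed in [2] include a strictly interior point for each scenario. The proofs there use this as a Slater condition for the individual subproblems, and infer that the multipliers are bounded. We prove the theorem, for bounded convex programs with continuous data, from either of these last two properties alone. If only the interior points for the scenarios are assumed, the statement is false.

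Section 2 describes the problem, the assumptions and the cuts. Section 3 states the algorithm and proves the theorem. Section 4 gives the counterexample, which is not needed for the proof.

## 2 Nested decomposition for convex stochastic programs

Kelley [9] proved convergence of the cutting plane method from compactness, bounded slopes, and the fact that later trial points satisfy earlier cuts. Geoffrion [4] obtained finite $\varepsilon$-convergence of generalized Benders decomposition for uniformly bounded multipliers, and Hogan [8] placed that method in a general convergence theory. Nested methods were developed by O'Neill [12] for deterministic convex programs and by Birge [1] for stochastic linear programs. Birge and Rosa [2] treated the stochastic convex case with incomplete recourse. Their proof takes cluster points of the primal and dual solutions, relies on the newest cut being active, and handles the forward and backward passes separately.

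Girardeau, Leclère and Philpott [5] and Guigues [7] later proved convergence of sampled versions. The most direct multistage arguments we know are the covering argument of Lan [10] and the potential argument of Leclère [11], both of which also give rates. All four compare the cuts with the true recourse functions and need a uniform Lipschitz bound. For Benders cuts in nonlinear problems, they obtain it from a strengthened form of relatively complete recourse, so feasibility cuts do not arise.

Our proof uses neither the true recourse functions nor a Lipschitz bound, and it passes no estimate between periods. We keep Kelley's passage to the limit. We also keep the device, familiar from the linear case [1], of waiting until the later periods stop changing. The step that replaces the Lipschitz bound is lemma 2. It adapts the usual way of bounding a subgradient, by evaluating the cut at a nearby feasible point (see [7, proposition 2.2]), but it moves in only one direction. It rests on the local conical structure of polyhedra, which Gale, Klee and Rockafellar [3] used to study continuity of convex functions.

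Consider a finite scenario tree with $T\ge 2$ periods. Node $i$ has parent $a(i)$, set of children $D_i$, probability $q_i$, and conditional probability $p_i$. The program is

$$
\begin{aligned}
\text{minimize}\quad & \sum_i q_i f_i(x_i)\\
\text{subject to}\quad & A_ix_i\le H_ix_{a(i)},\qquad g_i(x_i)\ge 0,\qquad x_i\ge 0\qquad\text{for all } i.
\end{aligned}
\tag{CNSP}
$$

At the root, a fixed vector replaces $H_ix_{a(i)}$. In the notation of [2], $H_i=C_t(\xi_t^i)-B_{t-1}$. We do not need independence between periods.

Each node stores two lists of affine functions, its *feasibility cuts* and its *optimality cuts*. Let $Y_i$ be the polyhedron of all $y\ge0$ such that $c(y)\le 0$ for every feasibility cut $c$ at $i$. Given the parent's decision $x$, the subproblem at $i$ is

$$
\begin{aligned}
V_i(x)=\text{minimize}\quad & f_i(y)+\theta\\
\text{subject to}\quad & A_iy\le H_ix,\qquad g_i(y)\ge0,\qquad y\in Y_i,\\
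& \theta\ge c(y)\quad\text{for every optimality cut } c \text{ at } i.
\end{aligned}
\tag{1}
$$

The variable $\theta$ is fixed at zero while there is no optimality cut. We write $\varphi_i(y)$ for the objective after $\theta$ is eliminated. Thus $\varphi_i$ is $f_i$ plus the maximum of the optimality cuts, if there are any. The expected value of the children's subproblems is

$$
W_i(x)=\sum_{d\in D_i}p_dV_d(x).
$$

Infeasibility at a node $d$ is measured by

$$
G_d(x)=\inf_{y\in Y_d}\rho_d(x,y),\qquad
\rho_d(x,y)=\|(A_dy-H_dx)^+\|_1+(-g_d(y))^+ .
\tag{2}
$$

A *support* of a function $h$ at $x$ is an affine function $c\le h$ with $c(x)=h(x)$. An optimality cut at $i$ is a support of the current $W_i$ at the current decision $x_i$. A feasibility cut at $i$ is a support of the current $G_d$ at $x_i$, for some child $d$.

Supports come from Lagrange multipliers. If $\pi_d$ is an optimal multiplier for $A_dy\le H_dx_i$ in (1), then weak duality shows that $V_d(x_i)-\pi_d^{\top}H_d(x-x_i)$ supports $V_d$ at $x_i$. Averaging over $d$ gives a support of $W_i$. Problem (2), written with slack variables, is treated in the same way.

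We use the following assumptions.

- **(A1)** Each $f_i$ is convex, each $g_i$ is concave, and both are continuous on the nonnegative orthant.
- **(A2)** The program is bounded: the feasible problems solved by the algorithm attain their minima, and all vectors $y$ computed for node $i$ lie in a compact set $S_i$.
- **(A3)** Whenever subproblem (1) at a nonroot node $i$ is feasible for some $x\in S_{a(i)}$, it has a feasible point with $g_i(y)>0$ for that $x$.

These are the continuity, compactness and Slater conditions invoked in the proof of [2, theorem 1]. Instead of (A3), we may assume the following part of what that proof infers from them.

- **(A3′)** The multipliers $\pi_d$ used in optimality cuts remain bounded.

Assumption (A3) allows incomplete recourse and arbitrarily steep cuts. For example, take zero cost, $g\equiv1$, and the constraints $x^{(1)}\le y\le x^{(2)}$. At $x=(1,1)$, the function $M(x^{(1)}-x^{(2)})$ is a support for every $M\ge0$.

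The algorithm presupposes that the multipliers it calls for exist. This follows from (A3) if, for instance, $f_i$ and $-g_i$ are finite convex functions on the whole space. Indeed, a convex program with such functions and a finite value has optimal multipliers if some feasible point satisfies the nonaffine constraints strictly [13, theorem 28.2]. Our proof uses only the fact that the cuts are supports.

## 3 The solution procedure and its termination

We restate the algorithm of [2], with its first period step merged into the general forward step.

**Algorithm NDSNPA**

Fix $\varepsilon>0$ and $\delta>0$. Begin with no cuts. Cuts are never removed.

**Step 1** Solve the root subproblem. If it is infeasible, stop. Otherwise, set $t=1$ and go to step 2.

**Step 2** Solve the subproblems of period $t+1$ at the current decisions of period $t$.

(a) If an infeasible node $d$ has $Y_d=\emptyset$, stop. If some infeasible node $d$ with parent $i$ has $G_d(x_i)>\delta$, add the corresponding feasibility cut at $i$. In that case, go to step 1 if $t\le2$, and to step 2 with $t-1$ in place of $t$ if $t>2$.

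(b) If no cut was added but some subproblem is infeasible, solve finitely many joint problems over growing subtrees [2, (5) and (8)]. Each imposes all constraints, including the cuts, of the nodes it covers. Either stop because the program is infeasible, or update the pairs $(x_i,\theta_i)$ so that they are feasible through period $t+1$.

(c) If $t<T-1$, increase $t$ by one and repeat step 2. Otherwise, go to step 3.

**Step 3** Add an optimality cut at each node $i$ of period $t$ that has none yet or satisfies

$$
\theta_i<W_i(x_i)-\varepsilon/(T-1).
\tag{3}
$$

(a) If a cut was added, go to step 1 if $t=1$, and to step 2 with $t-1$ in place of $t$ otherwise.

(b) If no cut was added, stop if $t=1$. Otherwise, decrease $t$ by one and repeat step 3.

Test (3) is the one in lemma 4 of [2]; the signs in display (9) of that paper are misprinted. We have also made explicit that subproblems solved again after an optimality cut pass through the feasibility test. The objectives of the joint problems in step 2(b) play no part in what follows.

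We need two lemmas. The first records what the rules of the algorithm imply, and the second contains the analysis. Two cuts at a node have the same *type* if both are optimality cuts, or if both are feasibility cuts from the same child. Put $\eta=\min\{\delta,\varepsilon/(T-1)\}$.

**Lemma 1**

An infinite run adds infinitely many cuts. If a cut $c$ is added at a node whose current decision is $x$, then every earlier cut $c'$ of the same type at that node satisfies $c'(x)<c(x)-\eta$.

*Proof*

While no cut is added, $t$ increases in step 2 and then decreases in step 3, so the algorithm stops within $2T-1$ steps.

After a node receives a cut, its decision is recomputed, subject to all its cuts, before it is tested again. Hence $c'(x)\le 0<c(x)-\delta$ for feasibility cuts, and $c'(x)\le\theta<c(x)-\varepsilon/(T-1)$ for optimality cuts. □

**Lemma 2**

Let $P$ be a polyhedron of points $z=(x,y)$. Let $\varphi:P\to\mathbb R$ and $g:P\to\mathbb R^r$ be continuous, with the components of $g$ concave, and put $F=\{z\in P: g(z)\ge0\}$. Suppose that points $z^k=(x^k,y^k)\in F$ converge to $\bar z=(\bar x,\bar y)$, and that affine functions $c_k$ satisfy

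$$
c_k(x)\le\varphi(x,y)\quad\text{for all }(x,y)\in F,\qquad c_k(x^k)=\varphi(z^k).
\tag{4}
$$

If $g(\hat z)>0$ at some point $\hat z=(\bar x,\hat y)\in P$, then $c_k(\bar x)\to\varphi(\bar z)$.

*Proof*

Since $F$ is closed, $\bar z\in F$, and so $c_k(\bar x)\le\varphi(\bar z)$. Let $z^*=(\bar z+\hat z)/2$. By concavity, $g(z^*)>0$. Fix $s>1$ and put

$$
w^k=z^*+s(z^k-\bar z),
$$

so that $w^k\to z^*$.

We claim that $w^k\in F$ for large $k$. Let $\alpha^\top z\le\beta$ be one of the finitely many inequalities defining $P$. If it is strict at $z^*$, it holds at $w^k$ for large $k$. If it is tight at the midpoint $z^*$, it is also tight at $\bar z$. Then $\alpha^\top(z^k-\bar z)\le0$, so it holds at every $w^k$. Finally, $g(w^k)>0$ for large $k$ by continuity.

The $x$-component of $w^k$ is $sx^k-(s-1)\bar x$. Therefore (4) gives, for large $k$,

$$
s\,\varphi(z^k)-(s-1)\,c_k(\bar x)\le\varphi(w^k).
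$$

It follows that

$$
\liminf_{k\to\infty}c_k(\bar x)\ge\frac{s\,\varphi(\bar z)-\varphi(z^*)}{s-1}.
$$

The right side tends to $\varphi(\bar z)$ as $s\to\infty$. □

**Theorem 1**

Assume (A1), (A2), and either (A3) or (A3′). For every $\varepsilon>0$ and $\delta>0$, NDSNPA stops after finitely many steps, whichever optimal solutions and multipliers it selects.

*Proof*

Suppose a run is infinite. By lemma 1, some node receives infinitely many cuts. Choose such a node $i$ in the latest possible period. From some moment on, its children receive no cuts, so their sets $Y_d$ and objectives $\varphi_d$ are fixed. After that moment, $i$ receives infinitely many cuts $c_1,c_2,\ldots$ of a single type, at decisions $x^1,x^2,\ldots$.

If these are optimality cuts, let $y=(y_d)_{d\in D_i}$ and take

$$
P=\{(x,y): A_dy_d\le H_dx,\ y_d\in Y_d\ \text{ for all } d\in D_i\},\qquad
\varphi=\sum_{d\in D_i} p_d\varphi_d(y_d),\qquad g=(g_d(y_d))_{d\in D_i}.
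$$

If they are feasibility cuts from the child $d$, take

$$
P=\{(x,y):y\in Y_d\},\qquad \varphi=\rho_d,\qquad g\equiv1.
$$

In both cases, $c_k$ supports the function $x\mapsto\inf\{\varphi(x,y):(x,y)\in F\}$ at $x^k$. Thus (4) holds, with $y^k$ the minimizer computed in forming the cut. By (A2), we may pass to a subsequence along which $z^k=(x^k,y^k)$ converges to some $\bar z=(\bar x,\bar y)\in F$, with $\bar x\in S_i$.

Lemma 1 gives $c_j(x^k)<\varphi(z^k)-\eta$ for $j<k$. Letting $k\to\infty$, we obtain

$$
c_j(\bar x)\le\varphi(\bar z)-\eta\qquad\text{for every } j.
\tag{5}
$$

On the other hand, $c_j(\bar x)\to\varphi(\bar z)$. For feasibility cuts, this is lemma 2 with $\hat z=\bar z$. For optimality cuts under (A3), every child is feasible at $\bar x$ because $\bar z\in F$, so (A3) supplies the point $\hat y$ required by lemma 2. For optimality cuts under (A3′), the slopes are bounded, so $c_j(\bar x)-c_j(x^j)\to0$, while $c_j(x^j)=\varphi(z^j)\to\varphi(\bar z)$. In each case, (5) is contradicted. □

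## 4 The role of the Slater condition

We now show that a strictly interior point for each scenario cannot replace (A3). Other difficulties of nonlinear Benders decomposition at the boundary of the feasible region are discussed by Grothey, Leyffer and McKinnon [6].

**Theorem 2**

There is an instance of CNSP with two periods and one scenario that satisfies (A1) and (A2), has a strictly interior point, and admits an infinite run of NDSNPA for $\varepsilon=1/2$ and every $\delta>0$.

*Proof*

Let $\|\cdot\|$ denote the Euclidean norm. The first period chooses $x\in\mathbb R^2$, at zero cost, subject to $0\le x\le(2,2)$ and $1-\|x\|^2\ge0$. The second period solves

$$
\text{minimize } -w\quad\text{subject to}\quad x\le u,\qquad 1-\|u\|^2-w^2\ge0,\qquad (u,w)\in\mathbb R^2_+\times\mathbb R_+ .
$$

Every constraint is strict at $x=(\frac14,\frac14)$, $u=(\frac12,\frac12)$, $w=\frac12$. The second period is feasible for every feasible $x$, and its value is $V(x)=-\sqrt{1-\|x^+\|^2}$. At a point $a\ge0$ with $\|a\|<1$, the function $V$ is differentiable, and its only support is

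$$
c_a(x)=\frac{a^\top x-1}{\sqrt{1-\|a\|^2}}.
$$

The algorithm may begin at $x^0=0$, which yields the cut $\theta\ge-1$. From then on, $(x,-1)$ is optimal at the root whenever $x$ is feasible and all stored cuts are at most $-1$ at $x$. For $k\ge1$, define

$$
s_k=1-\cos 2^{-k-1},\qquad x^k=\sqrt{1-s_k^2}\,\bigl(\cos 2^{-k},\ \sin 2^{-k}\bigr).
$$

For $1\le j<k$, the angle between $x^j$ and $x^k$ lies between $2^{-j-1}$ and $1/2$. Hence $(x^j)^\top x^k\le1-s_j$, which says that $c_{x^j}(x^k)\le-1$. The algorithm may therefore select $x^1,x^2,\ldots$ in turn, always with $\theta=-1$. Since $V(x^k)=-s_k>-1/2$, test (3) adds a cut every time. □

In this example, (A3) fails at the limit point $(1,0)$. If the first period cost is changed to $-x^{(1)}$, that point becomes the unique first iterate. Since $V$ has no support there, the algorithm cannot then form even its first cut. Some further condition is therefore needed, however ties are broken.

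## 5 Conclusion

We have proved finite termination of the Birge–Rosa algorithm for bounded convex programs with continuous data, assuming either Slater's condition for the nonlinear constraints of the feasible subproblems or bounded multipliers. The proof examines one node and one convergent sequence, and the same lemma serves for feasibility and optimality cuts. It needs neither complete recourse nor unique solutions. Like the original theorem, it concerns termination only and gives no bound on the number of steps.

## References

[1] J.R. Birge, Decomposition and partitioning methods for multistage stochastic linear programs, Operations Research 33, 1985, 989–1007.

[2] J.R. Birge and C.H. Rosa, Parallel decomposition of large-scale stochastic nonlinear programs, Annals of Operations Research 64, 1996, 39–65.

[3] D. Gale, V. Klee and R.T. Rockafellar, Convex functions on convex polytopes, Proceedings of the American Mathematical Society 19, 1968, 867–873.

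[4] A.M. Geoffrion, Generalized Benders decomposition, Journal of Optimization Theory and Applications 10, 1972, 237–260.

[5] P. Girardeau, V. Leclère and A.B. Philpott, On the convergence of decomposition methods for multistage stochastic convex programs, Mathematics of Operations Research 40, 2015, 130–145.

[6] A. Grothey, S. Leyffer and K.I.M. McKinnon, A note on feasibility in Benders decomposition, Numerical Analysis Report NA/188, University of Dundee, 1999.

[7] V. Guigues, Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs, SIAM Journal on Optimization 26, 2016, 2468–2494; arXiv:1408.4439.

[8] W.W. Hogan, Applications of a general convergence theory for outer approximation algorithms, Mathematical Programming 5, 1973, 151–168.

[9] J.E. Kelley, Jr., The cutting-plane method for solving convex programs, Journal of the Society for Industrial and Applied Mathematics 8, 1960, 703–712.

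[10] G. Lan, Complexity of stochastic dual dynamic programming, Mathematical Programming 191, 2022, 717–754; arXiv:1912.07702.

[11] V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713, 2026.

[12] R.P. O'Neill, Nested decomposition of multistage convex programs, SIAM Journal on Control and Optimization 14, 1976, 409–418.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
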